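\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nR}{\widetilde{\mathcal{R}}}
\newcommand{\dR}{\Delta\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Robust Condition for Supervised Contrastive Losses against Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wrong labels make supervised contrastive learning align samples from different classes. Cui, Zhang, Liu, and Wang quantified this effect for balanced classes and symmetric noise: the noisy risk of any pairwise contrastive loss is a fixed mixture of its clean risk and its risk on independent samples. The loss is therefore noise tolerant whenever the latter risk is constant. Their proof is a long computation over class assignments. In this paper, we prove the same theorem in a few lines from the definitions. We write each noisy class as an affine combination of the clean class and the data marginal, and multiply out two copies of this expression. The argument covers every noise rate and any number of negatives. It also gives an exact formula for losses that couple several positives, for which we show that the robust condition is no longer sufficient.
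\end{abstract}

\section{Introduction}

Supervised learning depends on labels, and labels collected in practice contain mistakes. One defense is to use a noise tolerant loss, whose risk has the same minimizers before and after the labels are corrupted. For classification, the symmetric losses are known to have this property under symmetric noise \cite{ghosh2017}.

In supervised contrastive learning \cite{khosla2020}, labels play a different role, since they decide which samples are paired. Cui, Zhang, Liu, and Wang \cite{cui2025} found the corresponding criterion. With $C$ balanced classes and symmetric noise of rate $\gamma$, their main theorem states that
\begin{equation*}
\nR=\alpha^2\cR+(1-\alpha^2)\dR,
\qquad \alpha=1-\frac{C\gamma}{C-1}.
\end{equation*}
Here $\nR$ and $\cR$ are the noisy and clean risks, and the additional risk $\dR$ is the expected loss on independent samples. Their robust condition is that $\dR$ does not depend on the representation.

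The original derivation tracks the true and noisy classes of every sample in the loss. We avoid this by following a simple picture, valid for $\alpha\ge0$. A sample from a noisy class is a draw from the corresponding clean class with probability $\alpha$, and otherwise a draw from the whole population. If both members of a positive pair are of the first kind, which has probability $\alpha^2$, the pair is clean. In every other case its members are independent. Written as an identity between measures, this argument works for negative $\alpha$ as well.

We make the following contributions.
\begin{itemize}
\item We prove the risk decomposition and the robust condition \cite[Theorems III.4 and III.5]{cui2025} with no auxiliary lemma and no case analysis. The proof also shows that the restriction $\gamma<(C-1)/C$ in the robust condition can be relaxed to $\gamma\ne(C-1)/C$.
\item We give the exact decomposition for losses that couple several positives. A counterexample shows that the pairwise convention of \cite{cui2025} cannot be dropped from either theorem.
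\end{itemize}

Section \ref{sec:related} reviews the earlier work on which we draw. Section \ref{sec:main} contains the setting and the whole proof. Section \ref{sec:multi} treats losses that are not pairwise, and the appendix treats asymmetric noise. The main proof depends on neither.

\section{Related Works}\label{sec:related}

\subsection{Learning with Label Noise}

The ingredients of our argument are standard. Ghosh et al.\ \cite{ghosh2017} obtain noise tolerance by showing that the noisy risk is an increasing affine function of the clean risk. Symmetric noise is commonly described as either keeping a label or redrawing it uniformly; see, e.g., \cite[Appendix A]{paquin2026}. Viewing noisy classes as mixtures of clean ones is the mutual contamination model \cite{blanchard2013}, in which Charoenphakdee et al.\ \cite{charoen2019} expand the pairwise AUC risk. Outside machine learning, the fact that retention probabilities multiply is familiar from broadcasting on trees \cite{evans2000} and from the noise operator \cite{odonnell2014}. Our contribution is to use these ideas to shorten the proof of the theorem of \cite{cui2025}.

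\subsection{Supervised Contrastive Learning}

\textbf{Pairs formed from noisy labels.}
Wu et al.\ \cite{wu2020} compute the noise on similarity labels from the class transition matrix. The closest precursor of the theorem is \cite[Lemma 4.1]{cui2023}, which writes a finite similarity graph in terms of the squared transition matrix and already finds the factor $\alpha^2$. For general pairwise contrastive risks, the only earlier proof we know is that of \cite{cui2025}.

\textbf{Robust contrastive losses.}
In their analysis of the RINCE loss, Chuang et al.\ \cite[Section 4.2]{chuang2022} assume that positive pairs follow a mixture of the clean joint law and the product of its marginals. Equation \eqref{eq:pair} below derives exactly this model from symmetric label noise, with weight $1-\alpha^2$ on the product.

\section{Robust Condition for Contrastive Losses}\label{sec:main}

We recall the setting of \cite{cui2025}, whose sampling scheme comes from \cite{arora2019}, and then prove the two theorems.

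\subsection{Preliminaries}

\textbf{Notations.}
An input $X\in\mathcal{X}$ has a true label $c$ and a noisy label $\tilde c$, both in $[C]=\{1,\dots,C\}$ with $C\ge2$. Let $\pi_i=\Pr(c=i)$ and let $\rho_i$ be the law of $X$ given $c=i$. Define $\tilde\pi_i$ and $\tilde\rho_i$ in the same way from $\tilde c$. By total probability, the law $P$ of $X$ satisfies
\begin{equation}\label{eq:marginal}
P=\sum_i\pi_i\rho_i=\sum_i\tilde\pi_i\tilde\rho_i .
\end{equation}
The classes are \emph{balanced} if $\pi_i=1/C$ for all $i$. We write $\E_i$ for the uniform average over $i\in[C]$ and $\otimes$ for the product of measures.

\textbf{Label Noise Assumptions.}
Throughout, the transition probabilities $q_j(i)=\Pr(\tilde c=i\mid c=j,X)$ do not depend on $X$.

\begin{assumption}[Symmetric label noise]\label{ass:sym}
For some $\gamma\in(0,1)$, the probability $q_j(i)$ equals $1-\gamma$ if $i=j$ and $\gamma/(C-1)$ otherwise.
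\end{assumption}

\subsection{Supervised Contrastive Risks under Label Noise}

Let $\mathcal{F}$ be any set of representations $f:\mathcal{X}\to\mathbb{R}^d$. A contrastive loss $\cL(\boldsymbol{x};f)$ is a measurable real function of a tuple $\boldsymbol{x}$ made of an anchor $x$, positives $x_1^+,\dots,x_M^+$, and negatives $x_1^-,\dots,x_K^-$. We take its expectation in three ways.
\begin{itemize}
\item \emph{Clean risk $\cR(\cL;f)$.} Draw a class $i\sim\pi$, then draw the anchor and the positives independently from $\rho_i$. Independently for each negative, draw a new class $j\sim\pi$ and then a sample from $\rho_j$.
\item \emph{Noisy risk $\nR(\cL;f)$.} Do the same with $\tilde\pi,\tilde\rho$ in place of $\pi,\rho$.
\item \emph{Additional risk $\dR(\cL;f)$.} Give every sample its own independent class from $\pi$, so that all $1+M+K$ samples are i.i.d.\ with law $P$.
\end{itemize}
The loss is taken to be integrable in the third scheme. Since $\pi_i\rho_i\le P$ and $\tilde\pi_i\tilde\rho_i\le P$, all three risks are then finite.

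The theorems of \cite{cui2025} are set up, in Section III-B of that paper, for a single positive or an average over positives:
\begin{equation}\label{eq:pairwise}
\cL(\boldsymbol{x};f)=\frac1M\sum_{m=1}^M
\cL_m(x,x_m^+,x_1^-,\dots,x_K^-;f).
\end{equation}
We call such a loss \emph{pairwise}. The integrable functions $\cL_m$ are arbitrary, so every loss with $M=1$ is pairwise.

\subsection{Risk Decomposition and Robust Condition}

\begin{theorem}[{\cite[Theorem III.4]{cui2025}}]\label{thm:risk}
Let the classes be balanced, let Assumption \ref{ass:sym} hold, and put $\alpha=1-C\gamma/(C-1)$. For every pairwise loss $\cL$ and every $f$,
\begin{equation}\label{eq:risk}
\nR(\cL;f)=\alpha^2\,\cR(\cL;f)+(1-\alpha^2)\,\dR(\cL;f),
\end{equation}
where $1-\alpha^2=\frac{C\gamma}{C-1}\big(2-\frac{C\gamma}{C-1}\big)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Assumption \ref{ass:sym} says that $q_j(i)=\alpha\mathbf{1}\{i=j\}+(1-\alpha)/C$. Conditioning on the true label gives
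\begin{equation*}
\tilde\pi_i\tilde\rho_i=\frac1C\sum_j q_j(i)\rho_j
=\frac1C\big(\alpha\rho_i+(1-\alpha)P\big).
\end{equation*}
Comparing total masses, we get $\tilde\pi_i=1/C$, and so
\begin{equation}\label{eq:one}
\tilde\rho_i=\alpha\rho_i+(1-\alpha)P .
\end{equation}

Now multiply out $\tilde\rho_i\otimes\tilde\rho_i$ and average over $i$. The term $\rho_i\otimes\rho_i$ has coefficient $\alpha^2$. The other terms, $\rho_i\otimes P$, $P\otimes\rho_i$ and $P\otimes P$, have total coefficient $1-\alpha^2$, and each averages to $P\otimes P$ because $\E_i\rho_i=P$. Hence
\begin{equation}\label{eq:pair}
\E_i[\tilde\rho_i\otimes\tilde\rho_i]
=\alpha^2\,\E_i[\rho_i\otimes\rho_i]+(1-\alpha^2)\,P\otimes P .
\end{equation}

The three probability measures in \eqref{eq:pair} are the laws of $(x,x_m^+)$ in $\nR$, $\cR$ and $\dR$, respectively. In all three risks the negatives are independent of this pair and have the same law $P^{\otimes K}$, by \eqref{eq:marginal}. Integrating $\cL_m$ and averaging over $m$ gives \eqref{eq:risk}.
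\end{proof}

\textbf{Remark.}
The proof does not use the sign of $\alpha$, so it covers all $\gamma\in(0,1)$. For comparison, the proof in \cite{cui2025} expands the risk over the classes of all $K+2$ samples, sums out the negatives, splits the remaining sum into four cases, and regroups the result. A proof modeled on \cite{cui2023} would pass to the joint law of the two true labels, square the transition matrix, and return to the samples. Keeping $P$ as a single term in \eqref{eq:one} removes the need for these steps: the only transition probabilities we handle are those of one sample.

A loss is \emph{noise tolerant} if every minimizer of $\nR(\cL;\cdot)$ over $\mathcal{F}$ also minimizes $\cR(\cL;\cdot)$ over $\mathcal{F}$. The next statement contains \cite[Theorem III.5]{cui2025}, which is the case $\gamma<(C-1)/C$.

\begin{theorem}\label{thm:robust}
In the setting of Theorem \ref{thm:risk}, suppose that $\dR(\cL;f)$ equals a constant $A$ for all $f\in\mathcal{F}$. If $\gamma\ne(C-1)/C$, then the noisy and clean risks have the same minimizers. In particular, $\cL$ is noise tolerant.
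\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
By \eqref{eq:risk}, we have $\nR(\cL;f)=\alpha^2\cR(\cL;f)+(1-\alpha^2)A$ with $\alpha^2>0$. The two risks therefore order $\mathcal{F}$ in the same way.
\end{proof}

\textbf{Remark.}
The remaining rate must be excluded. At $\gamma=(C-1)/C$ the noisy risk is identically $A$, so every $f$ minimizes it.

\section{Beyond Pairwise Losses}\label{sec:multi}

The statements in \cite{cui2025} speak of an arbitrary contrastive loss, under the standing convention \eqref{eq:pairwise}. We show here what holds without that convention, and that both theorems need it.

\subsection{Risk Decomposition with Multiple Positives}

Write $x_0^+=x$. For $S\subseteq\{0,\dots,M\}$, define $\cR_S(\cL;f)$ by drawing one class $i\sim\pi$, drawing $x_m^+$ from $\rho_i$ for $m\in S$, and drawing all other samples from $P$, independently given $i$.

\begin{theorem}\label{thm:multi}
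For balanced classes under Assumption \ref{ass:sym}, every contrastive loss satisfies
\begin{equation*}
\nR(\cL;f)=\sum_{S}\alpha^{|S|}(1-\alpha)^{M+1-|S|}\,\cR_S(\cL;f),
\end{equation*}
where $S$ ranges over the subsets of $\{0,\dots,M\}$ and $0^0=1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
By \eqref{eq:marginal} and \eqref{eq:one}, the noisy tuple has law
\begin{equation*}
\E_i\big[(\alpha\rho_i+(1-\alpha)P)^{\otimes(M+1)}\big]\otimes P^{\otimes K}.
\end{equation*}
Multiply out, letting $S$ record the factors in which $\rho_i$ is chosen, and integrate $\cL$.
\end{proof}

\textbf{Remark.}
We have $\cR_S=\dR$ when $|S|\le1$ and $\cR_S=\cR$ when $|S|=M+1$. For $M=1$ there are no other sets, which is why \eqref{eq:risk} has only two terms.

\subsection{The Pairwise Form Cannot Be Dropped}

\begin{proposition}\label{prop:counter}
For $C=2$ and $\gamma=1/4$, there are a balanced distribution and a loss with $M=3$ such that $\dR(\cL;f)=0$ for all $f$, but \eqref{eq:risk} fails and $\cL$ is not noise tolerant.
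\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Name the classes $\pm1$, let $X=c$, and let $\mathcal{F}$ consist of all real functions on $\{\pm1\}$. Take $K=4$, put $D_m=f(x_m^+)-f(x_{m+1}^-)$ for $0\le m\le3$, and set
\begin{equation*}
\cL=D_0D_1D_2D_3-D_0D_1 .
\end{equation*}
Let $t=(f(1)-f(-1))/2$. Given the shared class $s$, the $D_m$ are independent. They have mean $st$ in the clean scheme and, by \eqref{eq:one}, mean $\alpha st$ in the noisy scheme. In the additional risk they are independent with mean zero. Thus
\begin{equation*}
\cR=t^4-t^2,\qquad \nR=\alpha^4t^4-\alpha^2t^2,\qquad \dR=0 .
\end{equation*}
Here $\alpha=1/2$, so \eqref{eq:risk} fails for $t\ne0$. The clean risk is minimized exactly when $t^2=1/2$, and the noisy risk exactly when $t^2=2$.
\end{proof}

\textbf{Remark.}
The SymNCE loss of \cite{cui2025} contains the logarithm of an average over positives, which is not of the form \eqref{eq:pairwise}. Its noise tolerance therefore needs an argument beyond the constancy of its limiting additional risk. We make no claim about that separate question.

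\section{Conclusion}

We gave a short proof of the risk decomposition and the robust condition of Cui, Zhang, Liu, and Wang. Symmetric noise scales the difference between each class distribution and the data marginal by $\alpha$, and a positive pair receives this factor twice. The same expansion identifies the extra terms that arise when a loss couples several positives.

\begin{thebibliography}{99}

\bibitem{ghosh2017}
A.~Ghosh, H.~Kumar, and P.~S. Sastry, ``Robust loss functions under label noise for deep neural networks,'' in \emph{AAAI}, 2017.

\bibitem{khosla2020}
P.~Khosla \emph{et al.}, ``Supervised contrastive learning,'' in \emph{NeurIPS}, 2020.

\bibitem{cui2025}
J.~Cui, Y.-G. Zhang, H.~Liu, and Y.~Wang, ``An inclusive theoretical framework of robust supervised contrastive loss against label noise,'' arXiv:2501.01130, 2025.

\bibitem{paquin2026}
A.~Lemire Paquin, B.~Chaib-Draa, and P.~Gigu\`ere, ``Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels,'' arXiv:2605.20347, 2026.

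\bibitem{blanchard2013}
G.~Blanchard, M.~Flaska, G.~Handy, S.~Pozzi, and C.~Scott, ``Classification with asymmetric label noise: Consistency and maximal denoising,'' arXiv:1303.1208, 2013.

\bibitem{charoen2019}
N.~Charoenphakdee, J.~Lee, and M.~Sugiyama, ``On symmetric losses for learning from corrupted labels,'' in \emph{ICML}, 2019.

\bibitem{evans2000}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Ann. Appl. Probab.}, vol.~10, no.~2, pp.~410--433, 2000.

\bibitem{odonnell2014}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{wu2020}
S.~Wu \emph{et al.}, ``Class2Simi: A noise reduction perspective on learning with noisy labels,'' arXiv:2006.07831, 2020.

\bibitem{cui2023}
J.~Cui, W.~Huang, Y.~Wang, and Y.~Wang, ``Rethinking weak supervision in helping contrastive learning,'' in \emph{ICML}, 2023, arXiv:2306.04160.

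\bibitem{chuang2022}
C.-Y. Chuang \emph{et al.}, ``Robust contrastive learning against noisy views,'' in \emph{CVPR}, 2022, arXiv:2201.04309.

\bibitem{arora2019}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi, ``A theoretical analysis of contrastive unsupervised representation learning,'' in \emph{ICML}, 2019.

\end{thebibliography}

\appendices
\section{Results and Proofs for Asymmetric Label Noise}

The appendix of \cite{cui2025} proves a decomposition for certain asymmetric noise models and deduces noise tolerance from it. Both results also follow by computing the law of one positive pair. We keep the hypotheses of that decomposition.

\begin{theorem}\label{thm:asym}
Suppose that $\pi_i=\tilde\pi_i=1/C$ for all $i$, and that $\sum_i q_u(i)q_v(i)$ equals $c_1$ whenever $u=v$ and $c_2$ whenever $u\ne v$. Then every pairwise loss satisfies
\begin{equation*}
\nR(\cL;f)=(c_1-c_2)\,\cR(\cL;f)+Cc_2\,\dR(\cL;f).
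\end{equation*}
If also $\dR(\cL;\cdot)$ is constant and $q_u\ne q_v$ for some $u,v$, then $\cL$ is noise tolerant.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
Since both priors are uniform, conditioning on the true label gives $\tilde\rho_i=\sum_u q_u(i)\rho_u$. Using $\sum_u\rho_u=CP$, we obtain
\begin{align*}
&\E_i[\tilde\rho_i\otimes\tilde\rho_i]\\
&\quad=\frac1C\sum_{u,v}\big((c_1-c_2)\mathbf{1}\{u=v\}+c_2\big)\,\rho_u\otimes\rho_v\\
&\quad=(c_1-c_2)\,\E_i[\rho_i\otimes\rho_i]+Cc_2\,P\otimes P .
\end{align*}
By \eqref{eq:marginal}, the negatives again have law $P^{\otimes K}$ and are independent of the pair. Integrating $\cL_m$ and averaging over $m$ proves the identity. Finally, if $q_u\ne q_v$, then
\begin{equation*}
2(c_1-c_2)=\sum_i\big(q_u(i)-q_v(i)\big)^2>0 .
\end{equation*}
When $\dR$ is constant, $\nR$ is thus a strictly increasing affine function of $\cR$.
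\end{proof}

\textbf{Remark.}
The noise rate condition of \cite{cui2025} reads $q_u(u)>q_v(u)$ for all $v\ne u$. It implies $q_u\ne q_v$, so it is covered by Theorem \ref{thm:asym}.

\end{document}
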